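\documentclass[a4paper,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,longtable}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\norm}{_{\mathrm{norm}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Explore}{\mbox{\textsc{Explore}}}

\title{On the Computability of Perfect Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An agent explores perfectly if Bayesian predictions based on its experience
become accurate for every policy it could follow, over an unlimited horizon.
We give a probabilistic Turing machine that explores every computable
environment perfectly with probability at least $1-\delta$.
It can be added to any policy, and overrides that policy with vanishing
probability.
An oracle computes a deterministic perfect explorer if and only if it computes
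a $1$-generic sequence.
If Solomonoff's prior replaces the mixture over computable environments,
then the answer becomes $2$-generic, and no limit-computable agent succeeds,
even approximately and after normalization.
\end{abstract}

\section{Introduction}

A Bayesian learns to predict the entire future of a sequence drawn from any
measure to which her prior gives positive weight~\cite{BD62}.
This fact underlies Solomonoff induction~\cite{Sol78}.
In \emph{reinforcement learning} it covers only the policy that the agent
actually follows.
Beliefs about other policies can stay wrong forever, and the Bayesian agent
AIXI~\cite{Hut05} fails to be asymptotically optimal for this
reason~\cite{Ors13,LH15priors}.

\emph{Knowledge-seeking agents}~\cite{Ors14,OLH13} are designed to close this
gap.
The information-seeking agent learns to predict the effect of actions that it
does not take~\cite[Thm.~7]{OLH13}.
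It supplies the exploration in the asymptotically optimal agents
BayesExp~\cite[Ch.~5]{Lat13} and Inq~\cite{CCH19}.
Which intrinsic rewards lead to exploration is studied in~\cite{VGB26}.

The universal knowledge-seeking agents plan with an incomputable posterior.
Leike and Hutter~\cite{LH15} argue that an ideal agent should at least be
\emph{limit computable} ($\Delta^0_2$).
They show that for finite lifetimes there are $\Delta^0_3$ optimal and
$\Delta^0_2$ $\varepsilon$-optimal knowledge-seeking policies.
These are upper bounds for particular agents.
They leave open how much computational power \emph{exploration itself}
requires.

We answer this question for the off-policy analogue of the Blackwell--Dubins
theorem.
Call an agent a \emph{perfect explorer} for a predictor if its experience makes
the predictor merge with the true environment in total variation, uniformly
over all future policies and horizons.
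We consider a mixture $\zeta$ over all computable environments, Solomonoff's
mixture $\xi$ over all lower semicomputable ones, and its normalization
$\xi\norm$.
There are three main results (see Table~\ref{tab:results}).

First, \emph{perfect exploration for $\zeta$ needs no oracle}.
For every $\delta>0$ a single probabilistic Turing machine achieves it with
probability at least $1-\delta$ in every computable stochastic environment
(Theorem~\ref{thm:algorithm}, Corollary~\ref{cor:algorithm}).
The machine never evaluates a prior or a posterior, and it works for all priors
at once.
It can run on top of any given policy, which it overrides at time $t$ with
probability tending to $0$.
When it fails, it \emph{stalls}: it computes forever without choosing its next
action.
This risk cannot be removed.
A machine that never stalls succeeds with probability zero even in the simplest
environment (Proposition~\ref{prop:stall}).

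Second, \emph{we determine exactly which oracles compute deterministic perfect
explorers}.
For $\zeta$ they are the oracles that compute a $1$-generic sequence, and for
$\xi$ those that compute a $2$-generic sequence (Theorem~\ref{thm:degrees}).

Third, \emph{no limit-computable agent explores well enough for Solomonoff's
prior}.
For every reference machine there is an $\varepsilon>0$ such that each
limit-computable agent leaves both $\xi$ and $\xi\norm$ with a permanent error
of at least $\varepsilon$ in some computable environment
(Theorem~\ref{thm:solomonoff}).
For this task the level $\Delta^0_3$ is sufficient and $\Delta^0_2$ is not.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llccc}
Predictor & Oracle for a policy & Prob.\ machine & $\Delta^0_2$ & $\Delta^0_3$\\
\hline
$\zeta$ & iff it computes a $1$-generic & yes & yes & yes\\
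$\xi\norm$, deterministic $\mu$ & iff it computes a $1$-generic & yes & yes & yes\\
$\xi$ & iff it computes a $2$-generic & no & no & yes\\
$\xi\norm$ & if it computes a $2$-generic & no & no & yes
\end{tabular}
\end{center}
\caption{
Existence of perfect explorers for all computable environments $\mu$.
For probabilistic machines, ``yes'' means success with probability at least
$1-\delta$, and ``no'' means success with probability $0$ in some environment.
All entries hold for every prior and reference machine.
}
\label{tab:results}
\end{table}

The results rest on a characterization proved in Section~\ref{sec:merging}:
$\zeta$ merges off-policy exactly when every recursively enumerable goal is
either reached or becomes unreachable in the limit.
A weaker property, for events that can be caused within a fixed number of
steps, was derived from asymptotic optimality by Cohen, Catt, and
Hutter~\cite{CCH21}.
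Our algorithm in Section~\ref{sec:algorithm} uses the \emph{fireworks}
technique from computability theory.
It goes back to the proofs by Kurtz~\cite{Kur81} and Kautz~\cite{Kau91} that
almost every oracle computes a $1$-generic sequence.
We use G\'acs's version with random counters~\cite[Sec.~2]{RS14}
(see also~\cite{BP17}).
What we add is an interactive form that runs alongside an arbitrary policy, and
the connection to learning.
Section~\ref{sec:complexity} contains the results on oracles and on
Solomonoff's prior.
Section~\ref{sec:rewards} shows that the same algorithm makes a Bayesian
reward-seeking agent asymptotically optimal in mean.

\section{Preliminaries}

\subsection{Computability and Genericity}

We refer to \cite[Ch.~2]{DH10} for the facts in this subsection.
We write $Z'$ for the halting problem relative to an oracle $Z$, and r.e.\ for
recursively enumerable.
A set is $\Sigma^0_2$ iff it is $\emptyset'$-r.e.
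It is $\Delta^0_2$ iff it is $\emptyset'$-computable, and $\Delta^0_3$ iff it is
$\emptyset''$-computable.
A real-valued function is \emph{$Z$-computable} iff it can be approximated to
any requested precision with oracle $Z$.
It is \emph{limit computable} iff it is $\emptyset'$-computable.
Lower semicomputable functions are limit computable.

An infinite sequence over a finite alphabet with at least two letters is
\emph{$Z$-generic} iff for every $Z$-r.e.\ set $W$ of strings, it has a prefix
in $W$ or a prefix with no extension in $W$.
For $Z=\emptyset$ we say \emph{$1$-generic} and for $Z=\emptyset'$ we say
\emph{$2$-generic}.
The Turing degrees of these sequences do not depend on the alphabet.
A set $W$ is \emph{dense} iff every string has an extension in $W$.
A $Z$-generic sequence has a prefix in every dense $Z$-r.e.\ set.

The oracle $Z'$ computes a $Z$-generic sequence.
Every incomputable r.e.\ set computes a $1$-generic sequence, and no oracle of
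hyperimmune-free degree does.

\subsection{Environments and Agents}

Let $\A$ and $\E$ be finite sets of \emph{actions} and \emph{percepts}, with
$|\A|\geq2$, $\{0,1\}\subseteq\E$, and $d:=|\E|$.
A \emph{history} is an element of $\Hs:=(\A\times\E)^*$.
Its length $|h|$ is its number of cycles, $\epsilon$ is the empty history, and
$\sqsubseteq$ is the prefix order.
The prefix of length $t$ of an infinite history $\omega$ is $\omega_{1:t}$.
By \emph{time $t$} we mean the moment at which the history has length $t$.

An \emph{environment} is a chronological conditional semimeasure, which we write
as a function $\nu:\Hs\to[0,1]$ with $\sum_e\nu(hae)\leq\nu(h)$ for all $h$ and
$a$.
Thus $\nu(h)$ is the probability of the percepts in $h$ given the actions in
$h$.
We put $\nu(g\mid h):=\nu(g)/\nu(h)$ for $h\sqsubseteq g$.
The environment is \emph{proper} iff $\nu(\epsilon)=1$ and all the inequalities
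are equalities.
The true environment $\mu$ is always proper.
It is \emph{deterministic} iff its values are $0$ and $1$.
The \emph{blank} environment always returns the percept $0$.
The \emph{uniform} environment is $\lambda(h):=d^{-|h|}$.

We use the mixtures
\[
\zeta:=\sum_{\nu\text{ proper and computable}}v_\nu\,\nu
\qquad\text{and}\qquad
\xi:=\sum_{\nu\text{ lower semicomputable}}w_\nu\,\nu .
\]
The weights $v_\nu$ are arbitrary positive numbers with sum $1$.
The weights $w_\nu$ are positive, have sum at most $1$, and make $\xi$ lower
semicomputable.
An example is $w_\nu=2^{-K_U(\nu)}$ for any reference machine
$U$~\cite{Hut05}.
The \emph{Solomonoff normalization} of a strictly positive environment $\rho$ is
\[
\rho\norm(\epsilon):=1,\qquad
\rho\norm(hae):=\rho\norm(h)\,\frac{\rho(hae)}{\sum_{e'}\rho(hae')} .
\]
It is proper and satisfies $\rho\norm\geq\rho$.
Both $\xi$ and $\xi\norm$ are limit computable~\cite{LH15}.

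A \emph{policy} is a function $\pi:\Hs\to\A$.
Together with $\mu$ it defines a measure $\mu^\pi$ on infinite histories.
We write $\mu^\pi(\,\cdot\mid h)$ for the measure obtained when $\pi$ takes over
after $h$.
For every environment $\nu$, the ratio $\nu(\omega_{1:t})/\mu(\omega_{1:t})$ is
a nonnegative supermartingale under $\mu^\pi$.
Hence
\begin{equation}\label{eq:limit}
\ell(\nu):=\lim_{t\to\infty}\frac{\nu(\omega_{1:t})}{\mu(\omega_{1:t})}
\quad\text{exists almost surely, and}\quad
\mathbb{E}\,\ell(\nu)\leq\nu(\epsilon).
\end{equation}

An \emph{agent} is a random partial policy, drawn independently of the
environment's randomness.
It \emph{stalls} if it arrives at a history where this partial policy is
undefined.
Its \emph{run} is the finite or infinite history that it generates.
A property that holds $\mu^\pi$-almost surely for every policy $\pi$ also holds
for almost every infinite run of every agent: complete each partial policy by a
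default action and average.

Let $p(ha)$ be the probability that the agent takes the actions in $ha$ when it
is given the percepts in $h$.
The agent is \emph{limit computable} iff $p$ is.
This includes limit-computable policies, whether deterministic or stochastic.
It also includes probabilistic Turing machines, for which $p$ is lower
semicomputable.

\subsection{Perfect Exploration}

An \emph{experiment} $x$ at $h$ consists of an \emph{end time} $n>|h|$ and a
table that assigns an action to each $g\sqsupseteq h$ with $|g|<n$.
Its set of \emph{outcomes} $O(x)$ contains the extensions of $h$ of length $n$
that follow the table.

\begin{definition}[Perfect Explorer]
For $\mu(h)>0$ and $\rho(h)>0$, the \emph{off-policy error} of the environment
$\rho$ is
\[
D(\rho,\mu\mid h):=\sup_x\sum_{g\in O(x)}
\big(\mu(g\mid h)-\rho(g\mid h)\big)_+ ,
\]
where $x$ ranges over all experiments at $h$.
An infinite history $\omega$ is \emph{perfect for $\rho$} in $\mu$ iff
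$D(\rho,\mu\mid\omega_{1:t})\to0$.
A policy $\pi$ is a \emph{perfect explorer for $\rho$} iff in every proper
computable $\mu$, $\mu^\pi$-almost every history is perfect for $\rho$.
\end{definition}

The sum is the total variation distance, with the missing mass of $\rho$ counted
as an extra outcome.
For proper $\rho$, approximating events by finite-horizon events gives
\begin{equation}\label{eq:tv}
D(\rho,\mu\mid h)=\sup_\pi\ \sup_{B\text{ measurable}}
\big|\rho^\pi(B\mid h)-\mu^\pi(B\mid h)\big| .
\end{equation}

\begin{example}[Random Actions Do Not Suffice]
Let $\mu$ be the blank environment and fix an action $\alpha$.
Let $\nu_n$ be blank until, for some $t\geq n$, the agent has taken $\alpha$ at
all times from $t$ to $2t$, and let it return $1$ from then on.
A uniformly random agent almost surely does this for only finitely many $t$.
So some $\nu_n$ is never refuted, and
$D(\zeta,\mu\mid\omega_{1:t})\geq v_{\nu_n}$ for all $t$.
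\hfill$\Diamond$
\end{example}

\section{Off-Policy Merging}
\label{sec:merging}

A \emph{goal} is a set $G\subseteq\Hs$ that is closed under extension.
An infinite history \emph{reaches} $G$ iff it has a prefix in $G$.
The best chance of reaching $G$ from $h$ is
\[
R_\mu(G\mid h):=\sup_x\sum_{g\in O(x)\cap G}\mu(g\mid h)
=\sup_\pi\mu^\pi(\omega\text{ reaches }G\mid h).
\]

\begin{definition}[Exhaustive History]
An infinite history $\omega$ is \emph{$Z$-exhaustive} in $\mu$ iff
$R_\mu(G\mid\omega_{1:t})\to0$ for every $Z$-r.e.\ goal $G$ that $\omega$ does
not reach.
For $Z=\emptyset$ we say \emph{exhaustive}.
\end{definition}

\begin{theorem}[Characterization of Perfect Exploration]
\label{thm:characterization}
Let $\mu$ be proper and computable, and let $\pi$ be a policy.
For $\mu^\pi$-almost every $\omega$:
\begin{enumerate}[(i)]
\item $\omega$ is perfect for $\zeta$ iff it is exhaustive.
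\item $\omega$ is perfect for $\xi$ iff it is $\emptyset'$-exhaustive.
\item If $\omega$ is $\emptyset'$-exhaustive, then it is perfect for $\xi\norm$.
\item If $\mu$ is deterministic, then $\omega$ is perfect for $\xi\norm$ iff it
is exhaustive.
\end{enumerate}
\end{theorem}

In particular, the perfect explorers for $\zeta$ and for $\xi$ do not depend on
the weights.
This contrasts with AIXI, whose behavior depends heavily on the reference
machine~\cite{LH15priors}.
We start with two elementary properties of goals.

\begin{lemma}[Convergence of $R_\mu$]
\label{lem:reach}
Under $\mu^\pi$ the sequence $R_\mu(G\mid\omega_{1:t})$ converges almost surely.
Its expectation at time $t$ is the supremum of
$\mu^{\pi'}(\omega\text{ reaches }G)$ over the policies $\pi'$ that agree with
$\pi$ on all histories of length less than $t$.
\end{lemma}
\begin{proof}
The policies followed after different histories of the same length can be chosen
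independently.
This gives the second claim.
It also gives
$R_\mu(G\mid h)\geq\sum_e\mu(hae\mid h)R_\mu(G\mid hae)$ for every action $a$,
so the sequence is a bounded supermartingale.
\qed
\end{proof}

\begin{lemma}[Removing a Quantifier]
\label{lem:quantifier}
Every r.e.\ goal contains a decidable goal, and every $\Sigma^0_2$ goal contains
a $\Pi^0_1$ goal, that is reached by the same infinite histories.
The construction is uniform, and it also applies to extension-closed sets of
action strings.
\end{lemma}
\begin{proof}
Write $g\in G\Leftrightarrow\exists k\,Q(g,k)$, with $Q$ decidable or $\Pi^0_1$
respectively.
Take $\{h\mid\exists g\sqsubseteq h\ \exists k\leq|h|\ Q(g,k)\}$.
\qed
\end{proof}

The next two lemmas give the two directions of the theorem.
For the first, we treat a drop of the likelihood ratio below its limit as a
goal.

\begin{lemma}[Exhaustive Histories Lead to Merging]
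\label{lem:merging}
Let $\mu$ be proper and $Z$-computable.
Let $\rho=\sum_ib_i\nu_i$, where $b_i\geq0$, $\sum_ib_i\leq1$, and each $\nu_i$
is a $Z$-computable environment, not necessarily uniformly in $i$.
For every policy $\pi$, $\mu^\pi$-almost every $Z$-exhaustive history with
$\ell(\rho)>0$ is perfect for $\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq:limit}, the nonnegative difference
$\ell(\rho)-\sum_{i\leq k}b_i\ell(\nu_i)$ has expectation at most
$\sum_{i>k}b_i$.
Hence $\ell(\rho)=\sum_ib_i\ell(\nu_i)<\infty$ almost surely.
Fix a $Z$-exhaustive $\omega$ with this property and a rational $q$ with
$0<q<\ell(\rho)$.

There is a finite sum $\sigma=\sum_{i\leq k}b'_i\nu_i$ with rational weights
$0\leq b'_i\leq b_i$ and $\ell(\sigma)>q$.
Choose $n$ such that $\sigma(\omega_{1:t})>q\mu(\omega_{1:t})$ for all
$t\geq n$.
The goal
\[
G:=\{h\mid\exists g\sqsubseteq h:\ |g|\geq n\text{ and }\sigma(g)<q\mu(g)\}
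\]
is $Z$-r.e., and $\omega$ does not reach it.
So $R_\mu(G\mid\omega_{1:t})\to0$.

Let $t\geq n$, $h:=\omega_{1:t}$, and $L_t:=\rho(h)/\mu(h)$.
An outcome $g\notin G$ of an experiment at $h$ has
$\rho(g)\geq\sigma(g)\geq q\mu(g)$, so
$\rho(g\mid h)\geq(q/L_t)\,\mu(g\mid h)$.
Therefore
\[
D(\rho,\mu\mid h)\ \leq\ R_\mu(G\mid h)+(1-q/L_t)_+
\ \xrightarrow{t\to\infty}\ 1-q/\ell(\rho).
\]
Now let $q$ tend to $\ell(\rho)$.
\qed
\end{proof}

\begin{lemma}[Reachable Goals Prevent Merging]
\label{lem:converse}
Let $\mu$ be proper and computable.
Suppose that $\rho\in\{\zeta,\xi\norm\}$ and $G$ is an r.e.\ goal, or that
$\rho=\xi$ and $G$ is a $\Sigma^0_2$ goal.
Then there is a $c>0$ such that for all $h\notin G$ with $\mu(h)>0$,
\[
D(\rho,\mu\mid h)\ \geq\ c\,\frac{\mu(h)}{\rho(h)}\,R_\mu(G\mid h).
\]
\end{lemma}
\begin{proof}
In the first case we may assume by Lemma~\ref{lem:quantifier} that $G$ is
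decidable.
By approximating the numbers $\mu(gae)$ we can compute a percept $z(g,a)$ with
\begin{equation}\label{eq:unlikely}
\mu(g\,a\,z(g,a))\leq\mu(g)/2+2^{-|g|}.
\end{equation}
Define $\nu(\epsilon):=1$ and
\[
\nu(gae):=
\begin{cases}
\mu(gae)&\text{if }g\notin G,\\
\nu(g)\,\one[e=z(g,a)]&\text{if }g\in G.
\end{cases}
\]
This environment is proper and computable, so $\rho\geq c\nu$ for some $c>0$.
Also $\nu(h)=\mu(h)$.

Given a policy $\pi$, let $B$ be the set of continuations of $h$ that follow
$\pi$, reach $G$, and from then on have the percepts given by $z$.
Each element of $B$ is determined by its first prefix in $G$, so $B$ is
countable.
By \eqref{eq:unlikely} each element has $\mu$-probability $0$.
Thus $\mu^\pi(B\mid h)=0$, whereas
\[
\rho(h)\,\rho^\pi(B\mid h)\ \geq\ c\,\nu(h)\,\nu^\pi(B\mid h)
\ =\ c\,\mu(h)\,\mu^\pi(\omega\text{ reaches }G\mid h).
\]
The claim follows from \eqref{eq:tv}.

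In the second case we may assume that $G$ is $\Pi^0_1$.
Then $\nu(g):=\mu(g)\one[g\notin G]$ is a lower semicomputable environment.
Since $\xi-w_\nu\nu$ is an environment, every experiment $x$ at $h$ satisfies
\[
\xi(h)-\sum_{g\in O(x)}\xi(g)\ \geq\
w_\nu\Big(\nu(h)-\sum_{g\in O(x)}\nu(g)\Big)
\ =\ w_\nu\sum_{g\in O(x)\cap G}\mu(g).
\]
The left side is at most $\xi(h)D(\xi,\mu\mid h)$, so we can take $c:=w_\nu$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:characterization}]
All three predictors dominate $\mu$, so their limits $\ell$ are positive.
Lemma~\ref{lem:merging} gives (iii) and the ``if'' parts of (i) and (ii).
The limits are almost surely finite, so Lemma~\ref{lem:converse} gives the
``only if'' parts of (i), (ii), and (iv).

It remains to prove the ``if'' part of (iv).
For $g=a_1e_1\ldots a_ne_n$ let
\[
f(g):=\sum_{i=1}^n\ \sum_{e\neq e_i}\xi(g_{1:i-1}a_ie).
\]
This function is lower semicomputable, nondecreasing under extension, and at
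most $1$.
Let $q>\lim_tf(\omega_{1:t})$ be rational.
The r.e.\ goal $\{g\mid f(g)>q\}$ is not reached.
Since $\mu$ is deterministic, $R_\mu$ takes only the values $0$ and $1$.
So for large $t$, every extension $g$ of $h:=\omega_{1:t}$ with $\mu(g)=1$ has
$f(g)\leq q$.
Along such a $g$, the denominators in the definition of $\xi\norm$ are at least
$w_\mu$.
A union bound gives
\[
1-\xi\norm(g\mid h)\leq\frac{f(g)-f(h)}{w_\mu}\leq\frac{q-f(h)}{w_\mu}.
\]
This bounds $D(\xi\norm,\mu\mid h)$.
Let $t\to\infty$, and then let $q$ decrease to the limit of $f(\omega_{1:t})$.
\qed
\end{proof}

Perfect exploration agrees with the objective of the information-seeking
agent~\cite{OLH13}.
Let $V_I^*(h)$ be its optimal value for $\zeta$ with unlimited lifetime.
That is, $V_I^*(h)$ is the supremum, over experiments at $h$, of the mutual
information between the outcome and an environment drawn from the posterior.

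\begin{proposition}[No Information Is Left]
\label{prop:information}
Suppose the weights $v_\nu$ have finite entropy.
For every proper computable $\mu$ and every policy $\pi$, $\mu^\pi$-almost
surely $V_I^*(\omega_{1:t})\to0$ iff $\omega$ is perfect for $\zeta$.
\end{proposition}
\begin{proof}
The mutual information is the posterior average of the KL-divergences from the
environments to $\zeta$.
Keeping only the term for $\mu$ and using Pinsker's inequality gives
$V_I^*(h)\geq2v_\mu(\mu(h)/\zeta(h))D(\zeta,\mu\mid h)^2$.
With \eqref{eq:limit} this proves ``only if''.

For the converse, number the environments in $\zeta$.
Let $J$ be the random index and $J_k:=\min\{J,k\}$.
For the outcome $Y$ of an experiment at $h$, the chain rule gives
\[
I(J;Y\mid h)\leq I(J_k;Y\mid h)+H(J\mid J_k,h).
\]
The last term is a nonnegative supermartingale under $\zeta^\pi$.
It is nonincreasing in $k$, and its initial value $H(J)-H(J_k)$ tends to $0$.
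By Fatou's lemma, $\lim_k\lim_tH(J\mid J_k,\omega_{1:t})=0$ almost surely under
$\zeta^\pi$, and hence under $\mu^\pi$.

Now fix $k$ and split $\zeta=\rho_0+\dots+\rho_k$ according to the value of
$J_k$.
The posterior probabilities are $p_j:=\rho_j(h)/\zeta(h)$.
If $\ell(\rho_j)=0$, then $p_j\to0$.
Otherwise Lemma~\ref{lem:merging} applies to $\rho_j$.
So $s:=\sum_{j:\,p_j>0}p_jD(\rho_j,\mu\mid h)$ tends to $0$ along almost every
exhaustive history.
For every experiment, the expected total variation distance between the
distributions of $J_k$ before and after observing $Y$ is at most $2s$.
Entropy is bounded and uniformly continuous on the distributions over $k+1$
points, so $\sup_xI(J_k;Y\mid h)\to0$.
Theorem~\ref{thm:characterization}~(i) completes the proof.
\qed
\end{proof}

\section{A Perfect Explorer without an Oracle}
\label{sec:algorithm}

To generate an exhaustive history, we would like to let every program propose
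experiments.
The difficulty is that a program may search forever for an experiment that does
not exist.
If we wait for it, we stall.
If we keep acting, its proposal arrives too late to be used.
The algorithm therefore watches each program for a random number of rounds, and
then waits for it once.

Let $\phi_0,\phi_1,\ldots$ be an effective list of the partial computable
functions that map a history $h$ to an experiment at $h$, with each function
listed infinitely often.
(An output of any other form counts as not halting.)
The agent \Explore\ has three parameters:
\begin{itemize}
\item a rational $\delta\in(0,1)$;
\item a computable nondecreasing function $m:\mathbb{N}\to\mathbb{N}$ with
$m(t)\geq t$;
\item a \emph{base policy} $\beta$, which need not be computable and is only
ever asked for its action at the current history.
\end{itemize}
The choice $m(t)=t$ suffices until Section~\ref{sec:rewards}.

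Let $N_i$ be the least power of two with $N_i\geq2^{i+1}/\delta$.
Each index $i$ has a \emph{counter} $c_i$, drawn independently and uniformly
from $\{1,\ldots,N_i\}$ when it is first needed.
Index $i$ is \emph{ready} at time $t$ iff $i\leq t$, $c_i>0$, and one of the
following holds.
\begin{itemize}
\item The index $i$ has never been called.
\item It was last called at the history $g$, and $\phi_i(g)$ halts within $t$
steps with an experiment whose end time $n$ satisfies $m(n)<t$.
\end{itemize}
Readiness is decidable, and the index $t$ is always ready at time $t$.
The agent repeats the following steps, where $h$ is the current history.
\begin{enumerate}[1.]
\item \emph{Call} the least index $i$ that is ready at time $|h|$, and decrease
$c_i$ by $1$.
\item If $c_i>0$, take the action $\beta(h)$.
\item If $c_i=0$, compute $\phi_i(h)$ and carry out this experiment to its end.
\end{enumerate}
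The agent stalls iff the computation in step~3 does not halt.
It \emph{intervenes} at time $t$ iff it stalls at time $t$ or takes its action
at time $t$ from an experiment.

\begin{theorem}[A Probabilistic Exploration Algorithm]
\label{thm:algorithm}
For every base policy and every proper environment $\mu$:
\begin{enumerate}[(i)]
\item \Explore\ stalls with probability at most $\delta$.
\item The probability that it intervenes at some time in $[t,m(t)]$ is at most
$\delta$ for all $t$, and tends to $0$ as $t\to\infty$.
\item If $\mu$ is computable, then almost every infinite run is exhaustive.
\end{enumerate}
\end{theorem}
\begin{proof}
We sample the environment in advance.
For each $h$ with $\mu(h)>0$ and each action $a$, independently draw a percept
$e$ with probability $\mu(hae\mid h)$.
This \emph{percept table} and the initial counters determine the run.

Fix an index $i$, the percept table, and all counters other than $c_i$.
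Consider the \emph{reference run} with $c_i=\infty$.
Let $s_1<s_2<\ldots$ be the times at which it calls $i$, and let
$g_1,g_2,\ldots$ be the histories at these times.
These lists may be finite.
The run with initial counter $c_i=k$ agrees with the reference run up to time
$s_k$, when it starts to compute $\phi_i(g_k)$.
If $s_k$ does not exist, the two runs are equal and $i$ never intervenes.

(i) If $\phi_i(g_k)$ does not halt, then the reference run never calls $i$
again.
So there is at most one value of $k$ for which $i$ causes a stall.
Averaging over everything that we fixed, $i$ causes a stall with probability at
most $1/N_i$.
Finally, $\sum_i1/N_i\leq\delta$.

(ii) Let $I_k$ be the set of times at which $i$ intervenes if $c_i=k$.
If $\phi_i(g_k)$ halts with end time $n_k$, then $I_k=[s_k,n_k)$.
If it does not halt, then $I_k=\{s_k\}$.
Suppose that $[t,m(t)]$ meets $I_k$ and that $s_{k+1}$ exists.
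Then $\phi_i(g_k)$ halts and $t<n_k$.
By the definition of readiness,
\[
m(t)\leq m(n_k)<s_{k+1}.
\]
Hence $[t,m(t)]$ meets at most one of the sets $I_k$.
So the probability $p_i(t)$ that $i$ intervenes in $[t,m(t)]$ is at most
$1/N_i$.
In every run $i$ intervenes only finitely often, so $p_i(t)\to0$.
Thus $\sum_ip_i(t)\leq\delta$, and this sum tends to $0$ by dominated
convergence.

(iii) Now fix all initial counters and leave the percepts random.
The agent becomes a partial policy.
Let $G$ be an r.e.\ goal and let $\varepsilon\in(0,1)$ be rational.
Let $\phi(h)$ search for an experiment $x$ at $h$ with
\[
\sum_{g\in O(x)\cap G}\mu(g)>\varepsilon\mu(h).
\]
This condition is r.e., so $\phi$ is partial computable.
It halts whenever $\mu(h)>0$ and $R_\mu(G\mid h)>\varepsilon$.
Call an experiment a \emph{trial} if it is started by an index $i$ with
$\phi_i=\phi$.

Consider an infinite run with $R_\mu(G\mid\omega_{1:t})>\varepsilon$ for all
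$t\geq t_0$.
We claim that each $i\geq t_0$ with $\phi_i=\phi$ starts a trial.
Suppose not, so that $c_i$ stays positive.
Every index is called only finitely often.
The index $i$ is called only at times $t\geq t_0$, so $\phi_i$ halts on the
history of its last call, if there is one.
Hence $i$ is ready at all sufficiently late times.
Step~1 is executed infinitely often, because the run is infinite and experiments
are finite.
So indices $\leq i$ are called infinitely often, a contradiction.
Thus the run contains infinitely many trials.

The start of the $k$-th trial is a stopping time.
Given the history up to that time, the trial ends in $G$ with probability
greater than $\varepsilon$.
The probability of completing $k$ trials without entering $G$ is therefore at
most $(1-\varepsilon)^k$.
It follows that almost every infinite run with
$\lim_tR_\mu(G\mid\omega_{1:t})>\varepsilon$ reaches $G$.
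The limit exists almost surely by Lemma~\ref{lem:reach}, and there are only
countably many pairs $(G,\varepsilon)$.
\qed
\end{proof}

\begin{corollary}[Perfect Exploration Needs No Oracle]
\label{cor:algorithm}
For every $\delta>0$ there is a probabilistic Turing machine such that, for all
weights $v_\nu$ and every proper computable $\mu$, with probability at least
$1-\delta$ its run is infinite and perfect for $\zeta$.
If $\mu$ is deterministic, the same holds for $\xi\norm$.
\end{corollary}
\begin{proof}
Take a constant base policy and apply Theorems~\ref{thm:algorithm}
and~\ref{thm:characterization}.
\qed
\end{proof}

The risk of stalling is unavoidable, even for slowly growing finite horizons.

\begin{proposition}[Stalling Is Necessary]
\label{prop:stall}
Suppose a probabilistic Turing machine almost surely never stalls in the blank
environment.
Then almost surely its run there is not perfect for $\zeta$.
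This remains true if at time $t$ we only count experiments that end by time
$m(t)$, for any computable $m$ such that $m(t)-t$ is unbounded above.
\end{proposition}
\begin{proof}
The distribution of the action sequence is a lower semicomputable probability
measure, and hence computable.
Compute times $t_0<t_1<\ldots$ with $m(t_j)\geq t_j+j+2$.
For each $j$ compute a string $\tau_j\in\A^{j+2}$ that the machine plays from
time $t_j$ with probability less than $2^{-j-1}$.
By the Borel--Cantelli lemma, almost surely there is an $n$ such that no
$\tau_j$ with $j\geq n$ is played from time $t_j$.

Let $\nu_n$ return $1$ when such a string has just been completed, and $0$
otherwise.
It is proper, computable, and never refuted.
At each time $t_j$ with $j\geq n$, the mixture $\zeta$ predicts with probability
at least $v_{\nu_n}$ that the experiment $\tau_j$ yields a $1$.
\qed
\end{proof}

\begin{remark}[Stalling Does Not Help Prediction]
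\label{rem:prediction}
The standard diagonalization against predictors survives stalling.
Suppose that on each computable binary sequence, with probability at least
$9/10$, a machine never stalls and mispredicts only finitely many bits.
Build a sequence as follows.
Simulate the machine on the current prefix until random tapes of measure at
least $4/5$ have made a prediction, and append a bit that at least half of them
get wrong.
The simulation ends because the prefix has a computable extension.
Every bit of this computable sequence is mispredicted with probability at least
$2/5$.
So with probability at least $2/5$ infinitely many are, a contradiction.
\end{remark}

\section{The Complexity of Perfect Exploration}
\label{sec:complexity}

\subsection{Deterministic Policies}

\begin{theorem}[Oracles for Perfect Exploration]
\label{thm:degrees}
An oracle computes
\begin{enumerate}[(i)]
\item a perfect explorer for $\zeta$ iff it computes a $1$-generic sequence;
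\item a perfect explorer for $\xi$ iff it computes a $2$-generic sequence;
\item a perfect explorer for $\xi\norm$ if it computes a $2$-generic sequence;
\item a policy whose run is perfect for $\xi\norm$ in every deterministic
computable environment iff it computes a $1$-generic sequence.
\end{enumerate}
\end{theorem}

This follows from Theorem~\ref{thm:characterization} and the next lemma, with
$Z=\emptyset$ and $Z=\emptyset'$.
The first part of the lemma is an instance of the principle that generic points
are continuity points of semicomputable functions (compare~\cite{KT14}).

\begin{lemma}[Generic Policies]
\label{lem:generic}
Every $Z$-generic sequence computes a policy whose run is almost surely
$Z$-exhaustive in every proper computable environment.
Conversely, the actions of a $Z$-exhaustive run in the blank environment form a
$Z$-generic sequence.
\end{lemma}
\begin{proof}
List $\Hs$ computably without repetitions.
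This identifies policies with sequences in $\A^\infty$, and strings with
policies defined on finitely many histories.
Let $\pi$ be $Z$-generic, let $\mu$ be proper and computable, and let $G$ be a
$Z$-r.e.\ goal.
Take a rational $q>\mu^\pi(\omega\text{ reaches }G)$.

Let $W$ contain the strings that, for some $n$, fix the actions on all histories
of length less than $n$ in such a way that $\omega_{1:n}\in G$ has probability
greater than $q$.
The set $W$ is $Z$-r.e.\ and contains no prefix of $\pi$.
So some prefix of $\pi$ has no extension in $W$.
Every policy with this prefix reaches $G$ with probability at most $q$.
By Lemma~\ref{lem:reach}, $\mathbb{E}\,R_\mu(G\mid\omega_{1:t})\leq q$ for large
$t$.
Since $q$ was arbitrary, bounded convergence gives
\[
\mathbb{E}\lim_{t\to\infty}R_\mu(G\mid\omega_{1:t})
\leq\mu^\pi(\omega\text{ reaches }G).
\]
The limit equals $1$ on the histories that reach $G$.
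Hence it equals $0$ on almost all others.
There are countably many $G$, which proves the first claim.

For the converse, let $W\subseteq\A^*$ be $Z$-r.e., and let $G$ contain the
histories whose action string has a prefix in $W$.
If the run reaches $G$, then its action sequence has a prefix in $W$.
Otherwise $R_\mu(G\mid\omega_{1:t})$, which is $0$ or $1$ in the blank
environment, is $0$ for some $t$.
Then the first $t$ actions have no extension in $W$.
\qed
\end{proof}

In particular, every incomputable r.e.\ set computes a perfect explorer for
$\zeta$.
Moreover, a single $\Delta^0_3$ policy is a perfect explorer for $\xi$ and
$\xi\norm$ on all reference machines.

\subsection{Exploration for Solomonoff's Prior Is Not Limit Computable}

Lemma~\ref{lem:converse} uses the probability that $\xi$ assigns to the
interaction coming to an end.
Normalization removes this probability, and in deterministic environments that
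lowers the complexity from $2$-generic to $1$-generic.
We now show that in stochastic environments normalization does not restore limit
computability.

\begin{theorem}[No Limit-Computable Explorer for $\xi$ or $\xi\norm$]
\label{thm:solomonoff}
\begin{enumerate}[(i)]
\item In the uniform environment, almost every infinite run of any agent that is
perfect for $\xi$ or for $\xi\norm$ has a $2$-generic action sequence.
For a limit-computable agent these runs have probability $0$.
\item There is an $\varepsilon>0$, depending only on $\xi$, with the following
property.
For every limit-computable agent there is a proper computable $\mu$ in which,
with probability at least $1/2$, the agent stalls or, for all large $t$,
\[
D(\xi,\mu\mid\omega_{1:t})\geq\varepsilon
\quad\text{and}\quad
D(\xi\norm,\mu\mid\omega_{1:t})\geq\varepsilon .
\]
\end{enumerate}
\end{theorem}

The proof uses environments that end after some percepts but not after others.
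Hutter and Muchnik~\cite{HM07} use semimeasures of this kind to distort the
predictions of a particular universal prior.
For an extension-closed set $S\subseteq\A^*$ and $h=a_1e_1\ldots a_te_t$ define
\[
\nu_S(h):=
\begin{cases}
\lambda(h)&\text{if $e_i=0$ for all $1\leq i\leq t$ with $a_{1:i}\in S$},\\
0&\text{otherwise.}
\end{cases}
\]
This is an environment, and it is lower semicomputable if $S$ is $\Pi^0_1$.
Inside $S$ it favors the percept $0$.
Other components of the mixture may cancel this bias.
The next lemma shows that they can do so only for a bounded number of steps,
because each step uses up a fixed amount of their mass relative to $\lambda$.

\begin{lemma}[Normalization Cannot Hide Missing Mass]
\label{lem:bias}
Let $\rho$ be a strictly positive environment such that $\rho-w\nu_S$ is an
environment, where $w>0$.
Suppose that the action string of $h$ is not in $S$ but has an extension in $S$,
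and that $\rho\norm(h)\leq C\lambda(h)$.
Then for $k:=\lceil4C/w\rceil$,
\[
D(\rho,\lambda\mid h)\geq d^{-k}
\quad\text{and}\quad
D(\rho\norm,\lambda\mid h)\geq d^{-k}.
\]
\end{lemma}
\begin{proof}
Let $\tau\in S$ be a shortest extension of the action string of $h$, and let
$n:=|\tau|$.
Consider the experiment that completes $\tau$ and then repeats a fixed action
until time $n-1+k$.
Let $g_0$ be any extension of $h$ of length $n-1$ that follows this experiment.
For $j\leq k$ let $g_j$ extend $g_0$ by $j$ further cycles of the experiment,
all with percept $0$.

We have $\nu_S(g_j)=\lambda(g_j)$.
For $j<k$ and the next action $a$ of the experiment,
$\sum_e\nu_S(g_jae)=\lambda(g_j)/d$.
Since $\rho-w\nu_S$ is an environment and $d\geq2$,
\begin{equation}\label{eq:loss}
\sum_e\rho(g_jae)\ \leq\ \rho(g_j)-\tfrac w2\lambda(g_j).
\end{equation}
Sum \eqref{eq:loss} for $j=0$ over all choices of $g_0$.
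This shows that the outcomes have total $\rho$-mass at most
$\rho(h)-w\lambda(h)/2$.
As $\rho(h)\leq C\lambda(h)$, we get
$D(\rho,\lambda\mid h)\geq w/(2C)\geq1/k\geq d^{-k}$.

For the second bound let $u_j:=\rho(g_j)/\rho\norm(g_j)\in(0,1]$.
By the definition of $\rho\norm$ and \eqref{eq:loss},
\[
u_{j+1}=\frac{\sum_e\rho(g_jae)}{\rho\norm(g_j)}
\ \leq\ u_j-\frac w2\cdot\frac{\lambda(g_j)}{\rho\norm(g_j)} .
\]
If $\rho\norm(g_j)\leq2C\lambda(g_j)$ held for all $j<k$, then
$u_k\leq1-kw/(4C)\leq0$, which is impossible.
So for each $g_0$ we can choose a $j<k$ with $\rho\norm(g_j)>2C\lambda(g_j)$.
For this $j$ we have $\rho\norm(g_j\mid h)\geq2\lambda(g_j\mid h)$.

Let $B$ be the set of outcomes that extend one of the chosen histories.
These histories are pairwise incomparable, so $\lambda(B\mid h)\geq d^{-k}$ and
$\rho\norm(B\mid h)\geq2\lambda(B\mid h)$.
Now apply \eqref{eq:tv}.
\qed
\end{proof}

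We also need a standard fact, which underlies Kurtz's result that almost no
oracle computes a $2$-generic sequence~\cite{Kur81}.

\begin{lemma}[Unlikely Dense Sets]
\label{lem:thin}
Consider a limit-computable agent in a proper computable environment.
For each $k$ there is a dense, extension-closed $\Pi^0_1$ set $S\subseteq\A^*$
that the action string enters with probability at most $2^{-k}$.
An index for $S$ is given by a total computable function of $k$ and programs for
the agent and the environment.
\end{lemma}
\begin{proof}
The probability $P(\sigma)$ that the actions begin with a nonempty string
$\sigma$ is a finite sum of terms $\mu(h)p(ha)$, so it is
$\emptyset'$-computable.
The values of $P$ on the strings of any one length sum to at most $1$.
So every string has extensions with arbitrarily small $P$.
For each $j\geq0$, use $\emptyset'$ to search for an extension $\sigma_j$ of the
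$j$-th string with $P(\sigma_j)<2^{-k-j-1}$.
The extensions of the strings $\sigma_j$ form a dense $\Sigma^0_2$ set that is
entered with probability at most $2^{-k}$.
Apply Lemma~\ref{lem:quantifier} to it.
The index of this search can be written down for any programs, whether or not
they describe an agent and an environment.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:solomonoff}]
(i) By \eqref{eq:limit}, along almost every infinite run $\xi\norm/\lambda$ is
bounded by some $C$.
Suppose the action sequence of such a run is not $2$-generic.
Then some $\Sigma^0_2$ set contains an extension of each of its prefixes, but
contains none of the prefixes.
Close this set under extension and apply Lemma~\ref{lem:quantifier}.
We get an extension-closed $\Pi^0_1$ set $S$ with the same two properties.
Lemma~\ref{lem:bias}, with $\rho=\xi$ and $w=w_{\nu_S}$, bounds both errors away
from $0$ at all times.
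This proves the first claim.
A $2$-generic sequence enters each of the sets from Lemma~\ref{lem:thin}, which
proves the second.

(ii) To make $\varepsilon$ independent of the agent, we use one environment
against all agents.
Like the dogmatic prior of~\cite{LH15priors}, it starts by copying $\xi$.

Let $\mu_i$ return the percepts $1^i0$ and then uniformly random percepts.
Let $S_i$ be the set from Lemma~\ref{lem:thin} for $k=2$, the environment
$\mu_i$, and the $i$-th program with oracle $\emptyset'$.
These sets are extension-closed and uniformly $\Pi^0_1$.
For a history $g$ with percepts $1^i0$ and action string $\sigma$, let
$S(g):=\{\tau\mid\sigma\tau\in S_i\}$.
Define
\begin{align*}
\nu(g)&:=\xi(g)&&\text{if all percepts in $g$ are $1$},\\
\nu(gh)&:=\xi(g)\,\nu_{S(g)}(h)&&\text{if the percepts in $g$ are $1^i0$ for some $i$},
\end{align*}
and let $\nu$ be $0$ elsewhere.
This is a lower semicomputable environment.
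Put $w:=w_\nu$ and $\varepsilon:=d^{-\lceil16/w\rceil}$.

Let the agent be described by the $i$-th program, and run it in $\mu:=\mu_i$.
Unless it stalls earlier, its history $g$ at time $i+1$ has the percepts $1^i0$.
Let $\rho(h):=\xi(gh)/\xi(g)$.
Then $\rho-w\nu_{S(g)}$ is an environment, and
$\rho\norm(h)=\xi\norm(gh)/\xi\norm(g)$.

After $g$ the ratio $\rho\norm/\lambda$, stopped if the agent stalls, is a
nonnegative martingale that starts at $1$.
By Ville's inequality it exceeds $4$ with probability at most $1/4$.
The action string enters the dense set $S_i$ with probability at most $1/4$.
On every infinite run outside these two events, Lemma~\ref{lem:bias} applies
with $C=4$ at all times $t>i$.
\qed
\end{proof}

Theorem~\ref{thm:solomonoff} applies to all the limit-computable agents
of~\cite{LH15}.
The obstacle is not universality as such, since a different normalization avoids
it.

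\begin{proposition}[A Normalization with a Limit-Computable Explorer]
\label{prop:low}
There is a proper limit-computable environment $\rho\geq\xi$ that has a
limit-computable perfect explorer.
\end{proposition}
\begin{proof}
Code a function $\Hs\to[0,1]$ by binary expansions of its values.
The codes of proper environments $\rho\geq\xi$ form a $\Pi^0_1$ class, which is
nonempty because of $\xi\norm$.
By the low basis theorem~\cite{JS72}, it has a member $Z$ such that $\emptyset'$
computes $Z'$.
So $\emptyset'$ computes both the environment $\rho$ coded by $Z$ and a
$Z$-generic sequence.
Apply Lemmas~\ref{lem:generic} and~\ref{lem:merging}, noting that
$\ell(\rho)\geq w_\mu$.
\qed
\end{proof}

The same $\Pi^0_1$ class has a member of hyperimmune-free degree~\cite{JS72}.
This oracle computes a predictor that dominates $\xi$, but by
Theorem~\ref{thm:degrees} it computes no perfect explorer for $\zeta$.
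Corollary~\ref{cor:algorithm} and Remark~\ref{rem:prediction} give the opposite
separation.
Thus the resources that suffice for prediction need not suffice for exploration,
and vice versa.

\section{Asymptotically Optimal Agents}
\label{sec:rewards}

Let $u$ be any measurable utility function on infinite histories with values in
$[0,1]$.
By \eqref{eq:tv}, the expected utilities of a policy after $h$ in $\zeta$ and in
$\mu$ differ by at most $D(\zeta,\mu\mid h)$.
So a policy that is $\varepsilon$-optimal for $\zeta$ after $h$ is
$(\varepsilon+2D(\zeta,\mu\mid h))$-optimal for $\mu$.
A perfect explorer therefore prepares for all utility functions at once.
We give two consequences.
From now on each percept carries a rational reward in $[0,1]$, and $r_k$ is the
reward in cycle $k$.

Let $\gamma_k\geq0$ be a discount function with
$0<\Gamma_t:=\sum_{k\geq t}\gamma_k<\infty$, and assume that
$t\mapsto\Gamma_t$ is computable.
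Then there is a computable nondecreasing $m$ with $m(t)\geq t$ and
$\Gamma_{m(t)+1}/\Gamma_{t+1}\to0$.
For a run of length $T\leq\infty$, the \emph{return} from time $t\leq T$ is
\[
U_t:=\frac1{\Gamma_{t+1}}\sum_{t<k\leq T}\gamma_kr_k .
\]
Let $V^\pi_\nu(h)$ be the expectation of $U_{|h|}$ under
$\nu^\pi(\,\cdot\mid h)$, and let $V^*_\nu:=\sup_\pi V^\pi_\nu$.

\begin{theorem}[Computable Exploration for a Bayesian Agent]
\label{thm:mean}
Let $\beta$ be a policy with
$\eta_t:=\max_{|h|=t}\big(V^*_\zeta(h)-V^\beta_\zeta(h)\big)\to0$, such as a
Bayes-optimal policy for $\zeta$.
Run \Explore\ with base policy $\beta$ and the function $m$ above.
In every proper computable $\mu$ it stalls with probability at most $\delta$,
and it is asymptotically optimal in mean as long as it has not stalled:
\[
\mathbb{E}\Big[\one[T\geq t]\,\big(V^*_\mu(\omega_{1:t})-U_t\big)\Big]
\xrightarrow{t\to\infty}0 .
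\]
\end{theorem}
\begin{proof}
The expectation is nonnegative by the definition of $V^*_\mu$.
On the event $T\geq t$, let $U^\beta_t$ be the return obtained if $\beta$ takes
over at time $t$, with the same percept table.
Given the counters and the first $t$ cycles, the table entries for
$\omega_{1:t}$ and its extensions have their original distribution.
So the conditional expectation of $U^\beta_t$ is $V^\beta_\mu(\omega_{1:t})$.

If \Explore\ does not intervene in $[t,m(t)]$, then
$|U_t-U^\beta_t|\leq\Gamma_{m(t)+1}/\Gamma_{t+1}$.
Also $V^*_\mu(h)-V^\beta_\mu(h)\leq\eta_{|h|}+2D(\zeta,\mu\mid h)$.
Hence the expectation is at most
\[
\eta_t+2\,\mathbb{E}\big[\one[T\geq t]\,D(\zeta,\mu\mid\omega_{1:t})\big]
+\frac{\Gamma_{m(t)+1}}{\Gamma_{t+1}}
+\mathbb{P}\big(\text{intervention in }[t,m(t)]\big).
\]
The second term tends to $0$ by Theorem~\ref{thm:algorithm}~(iii),
Theorem~\ref{thm:characterization}~(i), and bounded convergence.
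The last term tends to $0$ by Theorem~\ref{thm:algorithm}~(ii).
\qed
\end{proof}

There is no restriction on the growth of the effective horizon.
The theorem thus covers discount functions for which no policy is weakly
asymptotically optimal~\cite[Thm.~8]{LatH11}.
Thompson sampling is also asymptotically optimal in mean~\cite{LLOH16}, and it
does not stall, but its exploration samples from the incomputable posterior.
In Theorem~\ref{thm:mean} the only incomputable part is the base policy.

For the upper average reward
$u(\omega):=\limsup_t\frac1t\sum_{k\leq t}r_k$ even that part can be dropped.
Let $\overline{V}_\mu(h)$ be the supremum over $\pi$ of the expectation of $u$
under $\mu^\pi(\,\cdot\mid h)$.

\begin{theorem}[Optimal Upper Average Reward without an Oracle]
\label{thm:average}
In every proper computable $\mu$, with probability at least $1-\delta$, the run
of the machine from Corollary~\ref{cor:algorithm} is infinite and satisfies
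$u(\omega)=\lim_t\overline{V}_\mu(\omega_{1:t})$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:algorithm} it suffices to prove the equation for every
policy $\pi$ and $\mu^\pi$-almost every exhaustive $\omega$.
L\'evy's martingale convergence theorem gives
$\overline{V}_\mu(\omega_{1:t})\geq\mathbb{E}[u\mid\omega_{1:t}]\to u(\omega)$.

Let $q>u(\omega)$ be rational, and choose $n$ such that all prefixes of $\omega$
of length at least $n$ have average reward at most $q$.
Let $G$ contain the histories that have a prefix of length at least $n$ with
average reward above $q$.
This goal is decidable and not reached.
Every infinite history with $u>q$ reaches $G$, so
$\overline{V}_\mu(\omega_{1:t})\leq q+R_\mu(G\mid\omega_{1:t})\to q$.
\qed
\end{proof}

In the \emph{recoverable} environments of Ryabko and Hutter~\cite{RH08},
$\overline{V}_\mu$ is constant on the possible histories, so the machine attains
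the optimal value.
They prove that a policy attaining this value exists for each countable class of
recoverable environments.
For the computable ones, Theorem~\ref{thm:average} replaces that policy by an
algorithm.
It says nothing about the lower limit of the average reward.

\section{Summary}

We asked how much computational power is needed to collect data from which a
Bayesian learns the consequences of all policies.
For a mixture over computable environments, this happens exactly when every
r.e.\ goal is reached or becomes unreachable in the limit
(Theorem~\ref{thm:characterization}).
A probabilistic Turing machine achieves it with probability at least $1-\delta$,
while following any given policy with probability tending to $1$ on the runs
that continue (Theorem~\ref{thm:algorithm}).
A deterministic policy needs exactly the power to compute a $1$-generic sequence
(Theorem~\ref{thm:degrees}).

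Solomonoff's prior also contains environments that may end, and testing them is
one level harder.
The exact requirement is a $2$-generic sequence.
No limit-computable agent succeeds, even with Solomonoff normalization and a
small tolerance (Theorem~\ref{thm:solomonoff}).
If an ideal agent is to be both limit computable and a perfect explorer, then it
needs a different predictor, such as the one from Proposition~\ref{prop:low}.

The positive results are asymptotic.
We give no rate of convergence and no bound on the computation time between two
actions.
Nor is perfect exploration safe: by Theorem~\ref{thm:characterization}, every
perfect explorer enters each r.e.\ trap that remains reachable with probability
bounded away from zero (compare~\cite{CCH21}).

\appendix
\section*{List of Notation}

\begin{longtable}{lp{0.78\textwidth}}
$\A,\E,d$ & the actions, the percepts, and the number of percepts\\
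$g,h,\omega$ & finite histories $g,h$ and an infinite history $\omega$\\
$\mu$ & the true environment, always proper\\
$\nu,\rho$ & environments, not necessarily proper\\
$\lambda$ & the uniform environment\\
$\zeta$ & a mixture of all proper computable environments\\
$\xi,\xi\norm$ & Solomonoff's mixture and its normalization\\
$\ell(\nu)$ & the limit of the likelihood ratio $\nu/\mu$\\
$\pi,\beta$ & a policy, and the base policy of \Explore\\
$x,O(x)$ & an experiment and its set of outcomes\\
$D(\rho,\mu\mid h)$ & the off-policy error of $\rho$ after $h$\\
$G,R_\mu(G\mid h)$ & a goal and the best chance of reaching it\\
$Z,Z'$ & an oracle and its halting problem\\
$\phi_i,c_i,N_i$ & the $i$-th program, its counter, and the counter's range\\
$\delta$ & the bound on the probability of stalling\\
$T,U_t$ & the length of a run and the return from time $t$
\end{longtable}

\section*{Open Questions}

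\begin{enumerate}[1.]
\item Does every perfect explorer for $\xi\norm$ compute a $2$-generic sequence?
By Theorem~\ref{thm:solomonoff} it does so with the help of random bits.
\item Which oracles compute a stochastic policy that never stalls and almost
surely explores perfectly for $\zeta$?
\end{enumerate}

\end{document}
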